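\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\capa}{\mathsf{cap}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Weighted Read Channel with an Unknown Reading Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted read channel is a simple model of nanopore sequencers and racetrack memories. A window of length $\ell$ moves along a $q$-ary sequence in steps of $\delta$, and the channel reports the sum of the symbols in each window. The known capacity results assume that the first window begins at the first symbol. We ask whether capacity is lost when it may begin at any of the first $\delta$ symbols, so that one code has to serve $\delta$ reading frames. For all $q,\delta\ge2$, and for $\ell=\delta$ or $\ell\ge2\delta$, we prove that nothing is lost if and only if $\delta$ divides $\ell$. When $\delta$ divides $\ell$, an explicit linear-time code, built from the box-ball system of soliton theory, achieves the capacity in all frames at once. When $\ell>2\delta$ is not a multiple of $\delta$, the loss is at least a positive constant that depends only on $\delta$ and $q$. In the range $\delta<\ell<2\delta$ both behaviors occur for the binary alphabet: there is no loss for $(\ell,\delta)=(3,2)$, and there is a loss for $\ell=2\delta-1$ with $\delta$ large. The other cases of this range remain open.
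\end{abstract}

\section{Introduction}

Several storage technologies do not read their symbols one at a time. The current in a nanopore sequencer is produced by all the nucleotides that occupy the pore \cite{HCW,BYWY}, and a transverse read in a racetrack memory counts the ones in a stretch of the track \cite{CVVY}. The \emph{$(\ell,\delta)$-weighted read channel} is a noiseless model of both. It slides a window of length $\ell$ over the stored sequence, $\delta$ positions at a time, and outputs the sum of each window. Its capacity $\capa_q(\ell,\delta)$ is the exponential growth rate of the number of different outputs.

For $\delta>1$ the model contains an assumption of alignment, namely that the first window begins at the first symbol. However, the reading of a strand may start a symbol late, and a track may be shifted too far \cite{CKVVY}. Every window is then displaced, and this single fault can change a constant fraction of the output. There are $\delta$ possible alignments, which we call \emph{reading frames}. This work asks whether one code can be decoded in all of them without any loss of rate. The decoder can learn the frame from a short header. The difficulty lies with the encoder, since each frame confuses different pairs of sequences. We denote the best rate of a code that works in every frame by $\capa_q^*(\ell,\delta)$.

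The aligned channel was studied by Chee, Vardy, Vu, and Yaakobi \cite{CVVY}, who found its binary capacity for $\ell\le\delta$, for $\delta\mid\ell$, and for $\delta=2$ with small $\ell$. The work closest to ours is that of Yerushalmi, Etzion, and Yaakobi \cite{YEY}. They solved the range $\delta<\ell<2\delta$, gave an upper bound for $\ell>2\delta$, and reduced larger alphabets to the binary one. Recent work on error correction for window channels, such as \cite{BYWY,YG,Meng}, takes $\delta=1$, where there is only one frame. Our problem is an instance of zero-error coding for a compound channel. The general results on that subject \cite{GKV,NR} concern memoryless channels, whereas here the windows of different frames overlap and link the whole sequence. To our knowledge, the quantity $\capa_q^*$ has not been considered before.

Section~\ref{sec:def} sets up the model. In Section~\ref{sec:div} we show that $\capa_q^*(\ell,\delta)=\capa_q(\ell,\delta)$ whenever $\delta\mid\ell$. The code uses the box-ball system with a carrier of Takahashi and Matsukidaira \cite{TM}, with one carrier for each frame. Section~\ref{sec:upper} proves that $\capa_q^*(\ell,\delta)\le\capa_q(\ell,\delta)-\varepsilon$ for every $\ell>2\delta$ with $\delta\nmid\ell$, where $\varepsilon>0$ depends only on $\delta$ and $q$. The proof does not need the value of either capacity. It also shows that, for all $\ell\ge\delta$, an unknown frame costs either a bounded or a linear number of symbols. Section~\ref{sec:short} treats the binary channel with $\delta<\ell<2\delta$, where we exhibit both behaviors but do not obtain a full classification.

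\section{Definitions and Preliminaries}\label{sec:def}

Let $q\ge2$, $Q=q-1$, and $\Sigma_q=\{0,\ldots,Q\}$. The positions of $x\in\Sigma_q^n$ are numbered $0,\ldots,n-1$, and intervals are intervals of integers. The \emph{weight} of $x$ on a set of positions is the sum of its symbols there. Throughout, $2\le\delta\le\ell$, so that the windows leave no gaps, and we write
\[
\ell=a\delta+b,\qquad 0\le b<\delta,\qquad d=\delta-b .
\]
The binary entropy function is denoted by $H$.

\begin{definition}
A \emph{frame} is an integer $s\in[0,\delta)$. For $i\in\Z$, \emph{window $i$} of frame $s$ is the interval $[s+i\delta,\,s+i\delta+\ell)$. The \emph{read vector} $R^s(x)$ of $x\in\Sigma_q^n$ lists, from left to right, the weights of $x$ on those windows of frame $s$ that are contained in $[0,n)$.
\end{definition}

The read vector of \cite{CVVY,YEY} is $R^0$.

\begin{example}
Let $q=\ell=\delta=2$. In frame $0$, an optimal code is obtained by writing a ternary message with the blocks $00$, $01$, $11$. Its codewords $010100$ and $001100$ have the read vectors $(1,1,0)$ and $(0,2,0)$. In frame $1$ both are read as $(1,1)$.
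\end{example}

\begin{definition}
A code $\mathcal C\subseteq\Sigma_q^n$ is \emph{frame-free} if $R^s(x)\ne R^{s'}(x')$ for all distinct $x,x'\in\mathcal C$ and all frames $s,s'$. Let $A^*(n)$ be the largest size of such a code, and let $A(n)=|R^0(\Sigma_q^n)|$ be the largest size of a code for frame $0$ alone. The \emph{capacity} and the \emph{frame-free capacity} are
\[
\capa_q(\ell,\delta)=\limsup_{n\to\infty}\frac{\log_qA(n)}{n},\qquad
\capa_q^*(\ell,\delta)=\limsup_{n\to\infty}\frac{\log_qA^*(n)}{n}.
\]
\end{definition}

Clearly $A^*(n)\le A(n)$. One more symbol adds at most one window, and so
\begin{equation}\label{eq:growth}
A(n)\le A(n+1)\le(\ell Q+1)A(n).
\end{equation}
It is convenient to remove the effects of the two ends. A \emph{word} is a finitely supported map $x:\Z\to\Sigma_q$. For a finite set $E\subset\Z$, let $\Sigma_q^E$ be the set of words supported on $E$. We identify $\Sigma_q^n$ with $\Sigma_q^{[0,n)}$.

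\begin{definition}
For a word $x$, let $\rho^s(x)=(\rho^s(x)_i)_{i\in\Z}$ be the sequence of its weights on all the windows of frame $s$. A set of words is \emph{separable} if each of the maps $\rho^0,\ldots,\rho^{\delta-1}$ is injective on it. The largest size of a separable subset of $\Sigma_q^n$ is denoted by $M(n)$.
\end{definition}

\begin{lemma}\label{lem:pad}
For all $n$ and $s$,
\[
A^*(n)\le M(n)\le A^*(n+4\ell),\qquad |\rho^s(\Sigma_q^n)|\le A(n+4\ell).
\]
In particular, $\capa_q^*(\ell,\delta)=\limsup_n\frac1n\log_qM(n)$.
\end{lemma}

\begin{IEEEproof}
Since $\rho^s(x)$ determines $R^s(x)$, a frame-free code is separable. Conversely, replace each member $x$ of a separable set by $0^\ell1^\ell0^\ell\,x\,0^\ell$. The first read in frame $s$ equals $s$, and so it reveals the frame. Every window that meets $x$ lies inside $0^\ell x\,0^\ell$. Hence the later reads give $\rho^{s'}(x)$, where $s'\equiv s-2\ell\pmod\delta$, and this determines $x$. For the last inequality, choose $u\in[\ell,2\ell)$ with $u\equiv-s\pmod\delta$. Then $R^0(0^ux\,0^{4\ell-u})$ determines $\rho^s(x)$.
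\end{IEEEproof}

The following values are known for the aligned binary channel.

\begin{theorem}[\cite{CVVY,YEY}]\label{thm:known}
If $\delta\mid\ell$, then $\capa_2(\ell,\delta)=\frac1\delta\log_2(\delta+1)$. If $\delta<\ell<2\delta$, then
\[
\capa_2(\ell,\delta)=\frac1\delta\log_2\frac{\ell+1+\sqrt{(\ell+1)^2-4(\ell-\delta)(\ell-\delta+1)}}{2}.
\]
\end{theorem}

Table~\ref{tab} collects our results on the \emph{loss} $\capa_q(\ell,\delta)-\capa_q^*(\ell,\delta)$.

\begin{table}[ht]
\centering
\caption{The loss caused by an unknown frame}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Parameters & Alphabet & Loss & Theorem\\ \hline\hline
$\delta\mid\ell$ & every $q$ & zero & \ref{thm:div}\\ \hline
$\ell>2\delta$, $\delta\nmid\ell$ & every $q$ &
$0<\varepsilon(\delta,q)\le\text{loss}\le\frac1\delta\left(\log_q2+\frac1a\log_q(\delta Q+1)\right)$ & \ref{thm:lower}, \ref{thm:main}\\ \hline
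$(\ell,\delta)=(3,2)$ & $q=2$ & zero & \ref{thm:32}\\ \hline
$\ell=2\delta-1$, $\delta\ge4000$ & $q=2$ & positive & \ref{thm:near}\\ \hline
\end{tabular}
\end{table}

\section{The Capacity for $\delta\mid\ell$}\label{sec:div}

Call the interval $[i\delta,(i+1)\delta)$ \emph{block $i$}. When $\delta\mid\ell$, frame $0$ sees only the weights of the blocks. We therefore let these weights be the message, and we arrange the weight inside each block so that the other frames can be decoded too. The median of three numbers is denoted by $\med$.

\begin{definition}\label{def:enc}
Let $y=(y_0,\ldots,y_{t-1})\in\{0,\ldots,\delta Q\}^t$, and put $y_i=0$ for $i\ge t$. For $0\le k\le\delta$, define the \emph{loads} by $c_{-1}(k)=0$ and
\begin{equation}\label{eq:load}
c_i(k)=\med\{\,y_i-(\delta-k)Q,\ \ kQ-c_{i-1}(k),\ \ y_i\,\},\qquad i\ge0 .
\end{equation}
The sequence $x=\mathrm{Enc}(y)$ is zero on the negative positions, and is otherwise given by
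\[
x_{(i+1)\delta-k}=c_i(k)-c_i(k-1),\qquad i\ge0,\quad 1\le k\le\delta .
\]
\end{definition}

For a fixed $k$, the recursion \eqref{eq:load} is the box-ball system of \cite{TM}; see also \cite[Eq.~(1.3)]{CS}. A carrier that can hold $kQ$ balls passes a row of boxes that can hold $\delta Q$ balls each. Box $i$ contains $y_i$ balls, and the carrier leaves it with $c_i(k)$ balls. In soliton theory, carriers of successive sizes are compared in order to count solitons \cite{FOY}. Here we use them differently: their loads fit together as the suffix weights of a single $q$-ary word.

\begin{claim}\label{cl:valid}
The sequence $\mathrm{Enc}(y)$ belongs to $\Sigma_q^{t\delta}$. Its weight on block $i$ is $y_i$, and its weight on the last $k$ positions of that block is $c_i(k)$.
\end{claim}

\begin{IEEEproof}
We show by induction on $i$ that $c_i(0)=0$ and $0\le c_i(k)-c_i(k-1)\le Q$. This is clear for $i=-1$. For $i\ge0$ we have $c_i(0)=\med\{y_i-\delta Q,0,y_i\}=0$. When $k$ increases by one, the first argument in \eqref{eq:load} increases by $Q$, the second increases by a number in $[0,Q]$, and the third is unchanged. The median is monotone in each argument and commutes with adding a constant to all three. It therefore increases by a number in $[0,Q]$.

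Thus all the symbols lie in $\Sigma_q$, and the suffix weights are obtained by telescoping. For $k=\delta$, two of the arguments equal $y_i$, so $c_i(\delta)=y_i$. In particular, the blocks with $i\ge t$ are zero.
\end{IEEEproof}

The next claim is the known reversibility of the box-ball system \cite[Eq.~(2.1)]{CS}, in the form that we need.

\begin{claim}\label{cl:dec}
Fix $1\le k\le\delta$, and let $z_i$ be the weight of $\mathrm{Enc}(y)$ on $[i\delta-k,(i+1)\delta-k)$. If it is known that $y_j=0$, then $y_0,\ldots,y_j$ can be computed from $z_0,\ldots,z_j$ with a constant number of arithmetic operations per entry.
\end{claim}

\begin{IEEEproof}
Write $c_i=c_i(k)$ and $f(\sigma)=\med\{0,\ \sigma-kQ,\ (\delta-k)Q\}$. Subtracting \eqref{eq:load} from $y_i$ gives $y_i-c_i=f(c_{i-1}+y_i)$. By Claim~\ref{cl:valid}, $z_i=c_{i-1}+y_i-c_i$, so the argument of $f$ equals $z_i+c_i$. Hence
\begin{equation}\label{eq:dec}
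y_i=c_i+f(z_i+c_i),\qquad c_{i-1}=z_i-f(z_i+c_i).
\end{equation}
Since $y_j=0$ forces $c_j=0$, we can apply \eqref{eq:dec} for $i=j,j-1,\ldots,0$.
\end{IEEEproof}

\begin{example}
Let $q=2$ and $\ell=\delta=3$. The message $y=(2,1,1,2)$ is encoded as $011\,100\,001\,110$. Frame $2$ corresponds to $k=1$ and gives $(z_0,\ldots,z_4)=(1,2,0,3,0)$. Starting from $c_4=0$, the recursion \eqref{eq:dec} yields the loads $(c_3,c_2,c_1,c_0)=(0,1,0,1)$ and the message $(y_3,y_2,y_1,y_0)=(2,1,1,2)$.
\end{example}

\begin{theorem}\label{thm:div}
If $\delta\mid\ell$, then $M(t\delta)=(\delta Q+1)^t$ for every $t$, and
\[
\capa_q^*(\ell,\delta)=\capa_q(\ell,\delta)=\frac1\delta\log_q(\delta Q+1).
\]
There is an explicit frame-free code of length $n=t\delta+4\ell$ and size $(\delta Q+1)^t$ that is encoded and decoded with $O(n)$ arithmetic operations.
\end{theorem}

\begin{IEEEproof}
Let $x=\mathrm{Enc}(y)$, let $s$ be a frame, and take $k=\delta-s$ in Claim~\ref{cl:dec}. Then $\rho^s(x)_i=z_{i+1}+\cdots+z_{i+a}$. As $z_i=0$ for $i<0$, the sequence $z$ is recovered from $z_{i+a}=z_i+\rho^s(x)_i-\rho^s(x)_{i-1}$. Claim~\ref{cl:dec} with $j=t$ then recovers $y$. The image of $\mathrm{Enc}$ is thus separable and has size $(\delta Q+1)^t$, and the padding of Lemma~\ref{lem:pad} makes it frame-free. In the other direction, the reads in frame $0$ depend only on the block weights. Therefore $M(t\delta)\le(\delta Q+1)^t$ and $A(n)\le(\delta Q+1)^{n/\delta}$.
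\end{IEEEproof}

A subcode of the same code works for every $\ell\ge2\delta$. For fixed $\delta$ and $q$, it limits the loss to $1+O(1/\ell)$ bits per read.

\begin{theorem}\label{thm:lower}
If $\ell\ge2\delta$, then
\[
\capa_q^*(\ell,\delta)\ \ge\ \frac{a-1}{a\delta}\log_q(\delta Q+1)\ \ge\ \capa_q(\ell,\delta)-\frac1\delta\Bigl(\log_q2+\frac1a\log_q(\delta Q+1)\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
Use only the messages with $y_i=0$ for all $i\equiv-1\pmod a$. Let $x=\mathrm{Enc}(y)$ and $S(u)=\sum_{p<u}x_p$. Given the frame $s$, choose $k\in[1,\delta]$ with $k\equiv-s-\ell\pmod\delta$. The reads give $S(u)-S(u-\ell)$ for all $u\equiv-k\pmod\delta$.

Suppose that $x_p$ is known for all $p<ra\delta$, as it is for $r=0$. Since $\ell\ge a\delta$, we then know $S(u)$ for all $u\equiv-k$ with $u\le(r+1)a\delta$. This gives $z_0,\ldots,z_j$ for $j=(r+1)a-1$. As $y_j=0$, Claim~\ref{cl:dec} gives $y_0,\ldots,y_j$, and encoding them gives $x_p$ for all $p<(r+1)a\delta$. By induction on $r$ the code is separable, which proves the first inequality. Consecutive reads differ by at most $\delta Q$, so $\capa_q(\ell,\delta)\le\frac1\delta\log_q(2\delta Q+1)$, and the second inequality follows.
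\end{IEEEproof}

\section{An Upper Bound on the Capacity for $\ell>2\delta$}\label{sec:upper}

In this section we show that the frames are incompatible when $\ell>2\delta$ and $\delta\nmid\ell$. We find many local patterns in the output of frame $0$, each of which forces one of only a few patterns in the output of some frame. No input can then have a typical output in every frame. Everything up to and including Lemma~\ref{lem:obs} holds for all $\ell\ge\delta$.

We first turn sums over intervals into a network flow by taking differences, a classical device \cite{VW}. For a word $x$, put
\[
\partial^sx(j)=\rho^s(x)_j-\rho^s(x)_{j+1},\qquad j\in\Z .
\]
Since $x$ has finite support, $\partial^sx$ and $\rho^s(x)$ determine each other.

\begin{definition}
The directed multigraph $G$ has vertex set $\Z$. For every $j$ it has $b$ parallel \emph{long} arcs $j-a-1\to j$ and $d$ parallel \emph{short} arcs $j-a\to j$.
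\end{definition}

In frame $s$, the position $s+j\delta+r$, where $0\le r<\delta$, lies in the windows $j-a,\ldots,j$ if $r<b$, and in the windows $j-a+1,\ldots,j$ if $r\ge b$. We identify the positions of the first kind with the long arcs with head $j$, and those of the second kind with the short arcs with head $j$. Each frame thus gives a bijection between the positions and the arcs of $G$, and turns a word into a flow.

\begin{observation}\label{obs}
\leavevmode
\begin{enumerate}
\item $\partial^sx(j)$ is the flow into $j$ minus the flow out of $j$. It lies in $[-\delta Q,\delta Q]$.
\item Every position is long in exactly $b$ frames and short in exactly $d$ frames.
\item If a position has head $j$ in frame $0$, then its head in any frame is $j$ or $j-1$. Hence its ends, in all frames, lie in $\{j,\,j-1,\,j-a,\,j-a-1,\,j-a-2\}$.
\end{enumerate}
\end{observation}

The patterns will live on a set of vertices whose size does not grow with $\ell$ and whose boundary is small.

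\begin{definition}
For an integer $m\ge1$, let $V=\{i+ja:0\le i,j<m\}$ and $v=|V|$, so that $m\le v\le m^2$.
\begin{itemize}
\item $E$ is the set of positions that have both ends in $V$ in frame $0$.
\item $\Lambda$ is the set of positions that have an end in $V$ in some frame, and $\Gamma=\Lambda\setminus E$.
\item $V^+\supseteq V$ is the set of all ends, in all frames, of the positions in $\Lambda$.
\item $K=(2\delta Q+1)^{|V^+\setminus V|}$ and $\Theta=2\delta K^2q^{|\Gamma|}$.
\end{itemize}
For $r\ge1$, let $F_r=\{i+ja:|i|,|j|\le r\}$. A vertex $j$ is \emph{$r$-deep} if $j+F_r\subseteq V$. A set of $r$-deep vertices is \emph{$r$-spread} if no two distinct members differ by an element of $F_r$.
\end{definition}

\begin{claim}\label{cl:box}
We have $|V^+|\le25m^2$ and $\Theta\le2\delta\,e^{Cv/m}$, where $C$ depends only on $\delta$ and $q$. If $m\ge4r(2r+1)^2$, then there is an $r$-spread set of size at least $v/(2(2r+1)^2)$.
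\end{claim}

\begin{IEEEproof}
The set $V$ is a union of $m$-term progressions of difference $1$, and also of $m$-term progressions of difference $a$. Hence $|V\setminus(V+t)|\le v/m$ for $t=\pm1,\pm a$. The left side is subadditive in $t$, so it is at most $2rv/m$ for $t\in F_r$. It follows that at most $2r(2r+1)^2v/m$ vertices of $V$ are not $r$-deep. For $m\ge4r(2r+1)^2$ at least $v/2$ vertices are $r$-deep, and a greedy choice among them gives the $r$-spread set.

By Observation~\ref{obs}, any two ends of one position, in any frames, differ by an element of $F_2$. So $V^+\subseteq V+F_2$, and a position with an end at a $2$-deep vertex has all its ends in $V$. A vertex is an end of $2\delta$ positions in each frame. Therefore only $O(\delta^2v/m)$ positions of $\Lambda$ have an end outside $V$ in some frame. These positions include $\Gamma$, and their ends include $V^+\setminus V$. This gives the bound on $\Theta$.
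\end{IEEEproof}

\begin{definition}
A set $\cU\subseteq\Sigma_q^E$ is \emph{closed} if it contains every $u'\in\Sigma_q^E$ with $\partial^0u'\in\partial^0\cU$. A set $\cD$ of sequences \emph{covers} $\cU$ if for every $u\in\cU$ there is a frame $s$ with $\partial^su\in\cD$. The pair $(\cU,\cD)$ is an \emph{obstruction of order $m$} if $\cU$ is nonempty and closed, $\cD$ covers $\cU$, and $|\partial^0\cU|\ge\Theta\,|\cD|$.
\end{definition}

The following lemma is proved by local modification, in the spirit of Kesten's pattern theorem \cite{Kesten}. We use the Azuma--Hoeffding inequality \cite{Hoeffding} in this form. Let $\xi_1,\ldots,\xi_T$ be indicator variables, and let $\eta>0$. If each of them has conditional mean at most $\beta$ given the earlier ones, then $\Pr[\sum\xi_i\ge(\beta+\eta)T]\le e^{-2\eta^2T}$. If each conditional mean is at least $\alpha$, then $\Pr[\sum\xi_i\le(\alpha-\eta)T]\le e^{-2\eta^2T}$.

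\begin{lemma}\label{lem:obs}
If there is an obstruction of order $m$, then $A^*(n)\le q^{-\varepsilon n+O(1)}A(n)$, where $\varepsilon>0$ depends only on $\delta$, $q$, and $m$. In particular, $\capa_q^*(\ell,\delta)\le\capa_q(\ell,\delta)-\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Call the restriction $\partial^sx|_V$ the \emph{pattern} of the word $x$ in frame $s$. It depends only on the symbols in $\Lambda$. The set $P$ of all possible patterns is defined by the flows on $G$, so it is the same in every frame.

\emph{Step 1: many patterns force few patterns.} Let $w$ be the word that equals $Q$ on the positions whose arcs, in frame $0$, enter $V$ from outside, and equals $0$ elsewhere. Put
\[
\mathcal A=\{\partial^0(w+u)|_V:u\in\cU\},\qquad
\mathcal B_s=\{(g+\partial^sh)|_V:g\in\cD,\ h\in\Sigma_q^\Gamma\}.
\]
Each $\partial^0u$ is supported on $V$, so $|\mathcal A|=|\partial^0\cU|$. Also $|\mathcal B_s|\le q^{|\Gamma|}|\cD|$. We claim that
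\begin{equation}\label{eq:force}
\partial^0x|_V\in\mathcal A\quad\Longrightarrow\quad\partial^sx|_V\in\mathcal B_s\ \text{ for some frame }s.
\end{equation}
Suppose that $\partial^0x|_V=\partial^0(w+u)|_V$ with $u\in\cU$. Summing over $V$ shows that the net flow of $x$ into $V$ is $Q$ times the number of entering arcs. Thus $x$ equals $Q$ on all the entering arcs and $0$ on all the leaving arcs. The restriction $u'$ of $x$ to $E$ therefore satisfies $\partial^0u'=\partial^0u$. Hence $u'\in\cU$, and $\partial^su'\in\cD$ for some $s$. Taking $h$ to be the restriction of $x$ to $\Gamma$ proves \eqref{eq:force}.

\emph{Step 2: pattern probabilities in a random output.} Choose integers $t_1,\ldots,t_T$ such that the sets $V^++t_i$ are disjoint and $\Lambda+\delta t_i\subseteq[0,n)$. A greedy choice gives $T\ge n/(\delta|V^+|^2)-O(1)$. Fix a frame $s$. Let $Y$ be uniform on the set of outputs $\Omega_s=\partial^s(\Sigma_q^n)$, and let $Y_i\in P$ be its pattern on $V+t_i$.

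Condition on the values of $Y$ outside $V^++t_i$. Then $Y$ is uniform on the members of $\Omega_s$ that have these values. At most $K$ of them have a given pattern on $V+t_i$, by Observation~\ref{obs}. At least one of them does, because we may take any input that produces $Y$ and overwrite it on $\Lambda+\delta t_i$ so as to create that pattern. This changes the output only on $V^++t_i$. Every pattern thus has conditional probability between $1/(K|P|)$ and $K/|P|$. The conditioning fixes all the other $Y_{i'}$, and so
\begin{align*}
\Pr[Y_i\in\mathcal A\mid Y_1,\ldots,Y_{i-1}]&\ge\alpha:=\frac{|\mathcal A|}{K|P|},\\
\Pr[Y_i\in\mathcal B_s\mid Y_1,\ldots,Y_{i-1}]&\le\beta:=\frac{Kq^{|\Gamma|}|\cD|}{|P|}.
\end{align*}
The definition of an obstruction says that $\delta\beta\le\alpha/2$.

\emph{Step 3: counting the codewords.} For $x\in\Sigma_q^n$, let $N(x)$ be the number of $i$ for which the pattern of $\partial^0x$ on $V+t_i$ lies in $\mathcal A$. Let $N_s(x)$ be the number of $i$ for which the pattern of $\partial^sx$ on $V+t_i$ lies in $\mathcal B_s$. By \eqref{eq:force} and its translates, $N(x)\le\sum_sN_s(x)$. Put $\eta=\alpha/(2\delta+2)$, so that $\delta(\beta+\eta)\le\alpha-\eta$. Then every $x$ satisfies at least one of the $\delta+1$ conditions
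\[
N(x)\le(\alpha-\eta)T,\qquad N_s(x)\ge(\beta+\eta)T\quad(0\le s<\delta).
\]
Each condition concerns the output of a single frame. By Step 2 and the Azuma--Hoeffding inequality, it holds for at most a fraction $e^{-2\eta^2T}$ of the outputs of that frame. A separable set has at most one member for each such output. By Lemma~\ref{lem:pad},
\[
A^*(n)\le M(n)\le(\delta+1)\,e^{-2\eta^2T}A(n+4\ell).
\]
Finally, $\alpha\ge(2\delta Q+1)^{-|V^+|}$ and $|V^+|\le25m^2$, so the lemma follows from \eqref{eq:growth}.
\end{IEEEproof}

We now construct obstructions. Suppose first that $b\ne d$. Among the outputs of very sparse words, long and short arcs are about equally common. On average over the frames, however, a fraction $b/\delta\ne1/2$ of the ones in any word are long.

\begin{claim}\label{cl:unequal}
Let $a\ge2$, $b\ge1$, and $b\ne d$. There are $\gamma>0$ and $m_0$, depending only on $\delta$, such that for every $m\ge m_0$ some nonempty closed set $\cU$ has a cover $\cD$ with $|\partial^0\cU|\ge e^{\gamma v}|\cD|$.
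\end{claim}

\begin{IEEEproof}
Let $\theta=(\delta-1)/(2\delta)$. Since $H(\theta)<1$, we can fix an integer $L$ with $(L+1)2^{H(\theta)}<2L$. Take an $L$-spread set $J$ as in Claim~\ref{cl:box}, and let $k=|J|$. For $j\in J$, the interval $I_j=[j\delta,(j+L)\delta)$ consists, in frame $0$, of all the arcs with heads in $[j,j+L)$. Their tails lie in $[j-a-1,j-a+L)$. As $J$ is $L$-spread, the intervals $I_j$ are disjoint subsets of $E$. For the same reason, if $j\ne j'$, then arcs of $I_j$ and $I_{j'}$ have no common end, and no arc of $G$ leads from a tail of $I_j$ to a head of $I_{j'}$. Let $\cU$ be the set of words that have a single symbol $1$ in each $I_j$ and are zero elsewhere.

Suppose that $u\in\cU$ and that $u'$ is a word with $\partial^0u'=\partial^0u$. Since $G$ is acyclic, the flow $u'$ is a sum of $k$ directed paths, which match the $k$ tails of the arcs of $u$ to their $k$ heads. Define the \emph{span} of a path as its last vertex minus its first. Discard the paths that join the two ends of one arc of $u$, together with those arcs, and suppose that $k'$ paths remain. Their total span equals that of the $k'$ remaining arcs, so it is at most $k'(a+1)$. But each of these paths has at least two arcs, and hence span at least $2a>a+1$. So $k'=0$. Every path now has span at most $a+1<2a$, and is therefore a single arc parallel to an arc of $u$. This shows that $\cU$ is closed and that $|\partial^0\cU|=(2L)^k$.

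Call the long arcs \emph{rare} if $b<d$, and the short arcs \emph{rare} otherwise. A position is rare in $\min(b,d)\le\theta\delta$ frames. By averaging, every $u\in\cU$ has a frame $s$ in which at most $\theta k$ of its ones are rare. The sequence $\partial^su$ is determined by the set of rare ones and by the heads of all the ones. For the one in $I_j$, the head lies in $[j-1,j+L)$. Thus $\cU$ has a cover of size at most $(L+1)^k2^{kH(\theta)}$. The claim follows from $k\ge v/(2(2L+1)^2)$.
\end{IEEEproof}

When $b=d$ there is no such imbalance. Instead, a star in frame $0$ becomes a four-cycle in frame $b$.

\begin{claim}\label{cl:equal}
Let $a\ge2$ and $b=d$. The conclusion of Claim~\ref{cl:unequal} holds, with $\gamma$ and $m_0$ depending only on $\delta$ and $q$.
\end{claim}

\begin{IEEEproof}
Take a $2$-spread set $J$ as in Claim~\ref{cl:box}, and let $k=|J|\ge v/50$. Write $B_i=[ib,(i+1)b)$. For $j\in J$, the arcs at the vertex $j$ in frame $0$ form four such intervals. Their arcs in frames $0$ and $b$ are as follows.
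\[
\begin{array}{c|cccc}
 & B_{2j} & B_{2j+1} & B_{2j+2a+1} & B_{2j+2a+2}\\ \hline
\text{frame }0 & j-a-1\to j & j-a\to j & j\to j+a & j\to j+a+1\\
\text{frame }b & j-a-1\to j-1 & j-a-1\to j & j-1\to j+a & j\to j+a
\end{array}
\]
The stars $S_j=\{j,\ j\pm a,\ j\pm(a+1)\}$, $j\in J$, are disjoint subsets of $V$. Two leaves of a star differ by $1$, $2a$, $2a+1$, or $2a+2$. As $a\ge2$, no arc joins them.

Define $\varphi(i)=j$ for $i\in S_j$, and $\varphi(i)=i$ outside the stars. The level sets of $\varphi$ are the stars and single vertices. Hence, in frame $0$, the two ends of a position have the same value of $\varphi$ exactly when it lies in one of the $4k$ intervals above. Let $\cU$ be the set of words $u\in\Sigma_q^E$ that maximize
\[
\sum_i\varphi(i)\,\partial^0u(i)=\sum_{p\in E}u_p\bigl(\varphi(\text{head of }p)-\varphi(\text{tail of }p)\bigr).
\]
The left side shows that $\cU$ is closed. The right side shows that its members are arbitrary on the $4k$ intervals and have fixed values elsewhere.

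In frame $0$, every leaf is an end of exactly one of these intervals, so $\partial^0u$ determines their $4k$ weights. Thus $|\partial^0\cU|=(bQ+1)^{4k}$. The sequence $\partial^bu$ also depends only on these weights. By the last row of the table, the weights $(1,0,1,0)$ and $(0,1,0,1)$ on the four intervals of $j$ contribute equally to it, since both form a path from $j-a-1$ to $j+a$. The cover $\cD=\partial^b\cU$ therefore has size at most $((bQ+1)^4-1)^k$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For all $\delta,q\ge2$ there is $\varepsilon(\delta,q)>0$ such that
\[
\capa_q^*(\ell,\delta)\le\capa_q(\ell,\delta)-\varepsilon(\delta,q)\qquad\text{for every }\ell>2\delta\text{ with }\delta\nmid\ell .
\]
Consequently, for $\ell\ge2\delta$ we have $\capa_q^*(\ell,\delta)=\capa_q(\ell,\delta)$ if and only if $\delta\mid\ell$.
\end{theorem}

\begin{IEEEproof}
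Here $a\ge2$ and $b\ge1$. Take $\gamma$ and $m_0$ that serve both Claim~\ref{cl:unequal} and Claim~\ref{cl:equal}, and take $C$ from Claim~\ref{cl:box}. Fix $m\ge m_0$ with $C/m\le\gamma/2$ and $e^{\gamma m/2}\ge2\delta$. This choice depends only on $\delta$ and $q$. Since $v\ge m$, we get $\Theta\le e^{\gamma v}$, so one of the two claims supplies an obstruction of order $m$. Lemma~\ref{lem:obs} gives the bound, and Theorem~\ref{thm:div} gives the other direction of the equivalence.
\end{IEEEproof}

The constant $\varepsilon(\delta,q)$ produced by this proof is very small, and we do not determine the exact loss. Obstructions are, however, the only possible cause of a loss.

\begin{corollary}
Let $2\le\delta\le\ell$. If an obstruction exists, then $\log_q(A(n)/A^*(n))$ grows linearly in $n$. Otherwise it is bounded.
\end{corollary}

\begin{IEEEproof}
The first statement is Lemma~\ref{lem:obs}. Suppose that there is no obstruction. For $m\ge a$ we have $V=[0,v)$ with $v=(m-1)(a+1)+1$, so $\Theta$ is bounded independently of $m$ by Claim~\ref{cl:box}. Let $\mathcal C$ be an inclusion-maximal separable subset of $\Sigma_q^E$. By maximality, $\bigcup_s\partial^s\mathcal C$ covers the closed set $\Sigma_q^E$. Hence $|\partial^0(\Sigma_q^E)|<\Theta\delta|\mathcal C|$. Since $[(a+1)\delta,v\delta)\subseteq E\subseteq[0,v\delta)$, this gives $A((v-a-1)\delta)<\Theta\delta M(v\delta)$. The values of $v$ form an arithmetic progression and $M$ is nondecreasing. Lemma~\ref{lem:pad} and \eqref{eq:growth} now give $A(n)=O(A^*(n))$.
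\end{IEEEproof}

\section{The Binary Channel for $\delta<\ell<2\delta$}\label{sec:short}

When $a=1$, a long arc can be replaced by two short ones, and both constructions of Section~\ref{sec:upper} break down. We show that the answer in this range depends on the parameters. Throughout this section $q=2$.

We begin with $(\ell,\delta)=(3,2)$. For a word $x$, let $e_p=x_p\oplus x_{p+1}$. Window $i$ of frame $0$ holds $(x_{2i},x_{2i+1},x_{2i+2})$, and we call the pair $e_{2i}e_{2i+1}$ its \emph{type}.

\begin{definition}
Let $\mathcal L$ be the set of binary words for which $e$ contains none of the strings $11(01)^k1$, $k\ge0$, starting at an even index.
\end{definition}

\begin{claim}\label{cl:32}
For $(\ell,\delta)=(3,2)$, the set $\mathcal L$ is separable.
\end{claim}

\begin{IEEEproof}
Suppose that $x,x'\in\mathcal L$ are distinct and $\rho^0(x)=\rho^0(x')$. The reads and the symbols at even positions determine a word, so $x$ and $x'$ differ at an even position. Choose $i\le j$ such that they differ at $2i,2i+2,\ldots,2j$ and agree at $2i-2$ and $2j+2$.

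In window $i-1$, the last two symbols must be $01$ in one word and $10$ in the other. One of the words, say $x$, therefore has type $11$ there. In each of the windows $i,\ldots,j-1$, the two outer symbols of $x$ are different, since otherwise the outer sums of $x$ and $x'$ would differ by $2$. These windows have type $01$ or $10$. In window $j$ the first two symbols of $x$ are different, so its type begins with $1$. Thus, in $x$, the type $11$ is followed by zero or more types $01$ and then by a type that begins with $1$. This is forbidden, so $\rho^0$ is injective on $\mathcal L$.

The reflection $p\mapsto1-p$ of the positions exchanges the windows of the two frames and replaces $e_p$ by $e_{-p}$. The forbidden strings are palindromes of odd length, so the reflection preserves $\mathcal L$. Hence $\rho^1$ is injective on $\mathcal L$ as well.
\end{IEEEproof}

\begin{theorem}\label{thm:32}
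We have $\capa_2^*(3,2)=\capa_2(3,2)=\frac12\log_2(2+\sqrt2)$. Hence, for $q=\delta=2$ and $\ell\ge2$, there is no loss if and only if $\ell$ is even or $\ell=3$.
\end{theorem}

\begin{IEEEproof}
The allowed sequences of types are generated by a diagram with two states. In the first state, the types $00$, $01$, $10$ are loops and $11$ leads to the second state. In the second state, $01$ is a loop and $00$ leads back. The adjacency matrix is $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$, with largest eigenvalue $2+\sqrt2$. Take any sequence of $t$ types generated from the first state. Append $00$, and then append $10$ if the number of ones is odd. The result, extended by zeros, is the sequence $e$ of a word in $\mathcal L\cap\Sigma_2^{2t+3}$. By Claim~\ref{cl:32} and Lemma~\ref{lem:pad}, $\capa_2^*(3,2)\ge\frac12\log_2(2+\sqrt2)$, and this equals $\capa_2(3,2)$ by Theorem~\ref{thm:known}. The other values of $\ell$ are covered by Theorems~\ref{thm:div} and~\ref{thm:main}.
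\end{IEEEproof}

The pair $(3,2)$ is the first member of the family $\ell=2\delta-1$. The large members behave in the opposite way. We have not tried to optimize the threshold.

\begin{theorem}\label{thm:near}
If $\delta\ge4000$, then $\capa_2^*(2\delta-1,\delta)<\capa_2(2\delta-1,\delta)$.
\end{theorem}

\begin{IEEEproof}
Here $a=d=1$. Each window has one position of its own, which is short, and shares its long positions with its two neighbors. We have $V=[0,N]$ with $N=2m-2$, and $\Theta$ is bounded as $m\to\infty$. A word $u$ belongs to $\Sigma_2^E$ exactly when $\rho^0(u)$ is supported on $[1,N]$.

Consider the sequences $y=(y_1,\ldots,y_N)$ that are concatenations of the strings $0$, $1$, $0210$, $0120$. The decomposition of $y$ is unique. Give these strings the costs $0,1,2,2$, and let the cost of $y$ be their total. Every such $y$, extended by zeros, equals $\rho^0(u)$ for some $u$: use a short position for the string $1$, and a short and a long position for each string that contains a $2$.

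Conversely, the weight of any $u$ with $\rho^0(u)=y$ is $\sum_iy_i$ minus the number of its long ones. A window of weight $2$ must contain a long one, and no two such windows are adjacent. So the weight of $u$ is at most the cost of $y$.

Put $z=1/10$ and $g_N=\sum_yz^{\mathrm{cost}(y)}$. Then $g_N=(1+z)g_{N-1}+2z^2g_{N-4}$. The number $\lambda=1.0029/(1-z)$ satisfies
\[
\frac{1+z}{\lambda}+\frac{2z^2}{\lambda^4}=\frac{0.99}{1.0029}+\frac{0.013122}{1.0029^4}>1,
\]
so by induction $g_N\ge c\lambda^N$ for some $c>0$. Hence, for some $w\le N$, at least $c\lambda^Nz^{-w}/(N+1)$ of the sequences have cost $w$. Let $\cU$ be the set of all words $u$ for which $\rho^0(u)$ is one of these sequences. It is closed, and its members have weight at most $w$.

Every position is short in exactly one frame. So every $u\in\cU$ has a frame $s$ in which at most $N/\delta$ of its ones are short. In that frame all the heads lie in $[0,N]$, and $\partial^su$ is determined by the multiset of heads of the long ones and the set of heads of the short ones. There are at most $z^{-w}(1-z)^{-(N+1)}$ multisets of size at most $w$, and at most $2^{(N+1)H(1/\delta)}$ sets of size at most $N/\delta$. For $\delta\ge4000$ we have $2^{H(1/\delta)}\le(e\delta)^{1/\delta}<1.0024$. We thus obtain a cover $\cD$ with
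\[
\frac{|\partial^0\cU|}{|\cD|}\ge\frac{c'}{N+1}\left(\frac{1.0029}{1.0024}\right)^N
\]
for some $c'>0$. For large $m$ this exceeds $\Theta$, and Lemma~\ref{lem:obs} applies.
\end{IEEEproof}

We do not know which of the other pairs with $\delta<\ell<2\delta$ have a loss. The same question for the two-dimensional channel of \cite{YEY}, with both offsets unknown, is also open.

\end{document}
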